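# Self-Financing Dynamic Interventions in Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Budgets for dynamic interventions are often modeled as caps on tax and subsidy rates, which leaves open who pays. This note asks whether a regulator with no money can steer best-responding agents in a noise-free quadratic network game with real actions to a target $x^*$. Suppose that rates are uncapped and that the standalone returns $d$ satisfy $d^\top x^*>0$. Then, on every network, any target that is free of deficit at steady state can be approached from every initial profile without a deficit in any round. The protocol uses only the cost coefficients and the observed play. If the game is identified and the target breaks even, it can be globally stabilized with an exactly balanced budget in every round. For $d^\top x^*<0$ this remains true, except possibly when the target satisfies an eigenvector-type equation with factor $\lambda$ and a compression of the coupling matrix has numerical radius at most $\sqrt\lambda$. Stabilization is then impossible if the inequality is strict or the couplings are symmetric. For identical agents on a regular graph, this gives the exact interval of coupling strengths on which transfers fail.

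## I. Introduction

Network games describe populations in which the return to an agent's effort depends on what its neighbors do [1]. A regulator can shift the outcome by taxing or subsidizing each agent, and the best static choice under a budget is well studied [2], [3]. When agents adjust over time, the rates become control inputs [4], [5]. Chen and Monshizadeh [6] compute from recorded play a PI protocol that steers best response dynamics, stable or not, to a prescribed profile. They model a limited budget by capping the rates, and they certify a region of attraction.

Capped rates still cost money. The regulator's bill is the sum of rates times actions, and it can be positive during the transient even if the target itself costs nothing. It is therefore natural to ask whether the taxes of each round can pay for the subsidies of that round.

Balanced transfers have been studied in related settings. Yan and Hayakawa [7] give sufficient conditions under which zero-sum taxes and subsidies stabilize a Nash equilibrium of continuous-time pseudo-gradient dynamics. Redistribution under individual rationality is treated in [8]. Stabilization by rotation [9] is a control-theoretic relative, since it also uses inputs that do no work. Hart [10] asked when a speculator can profit from a round trip against mechanically adjusting traders, and a discounted form of his question appears below. We know of no earlier characterization of the targets that best response dynamics can reach with a budget balanced round by round.

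This note studies that question in the model of [6]. We first give a deficit-free protocol with uncapped rates for any target that satisfies $d^\top x^*>0$ and is free of deficit at steady state. It needs the cost coefficients but no historical data. A second protocol, for identified games, also respects rate caps when the coupling matrix has numerical radius below one.

We then require exact balance, for identified games and nonzero break-even targets. Two rounds suffice locally unless the target is *aligned*, meaning that it satisfies an eigenvector-type equation with a factor $\lambda$. The symmetric equilibrium of identical agents on a regular network is aligned. For $\lambda>0$, the outcome depends on whether a compressed numerical radius lies above or below $\sqrt\lambda$. We settle the case of equality only for symmetric couplings and $\lambda\neq1$. The proofs follow the second-order approach to local controllability [11], [12] and use a theorem of Ando [13].

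Section II states the problem. Section III presents the deficit-free protocols, and Section IV treats exact balance. Section V applies the results to regular networks, and Section VI concludes.

*Notation and preliminaries:* We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\mathbf 1$ for the all-ones vector, and $\operatorname{conv}$ for the convex hull. The map $\operatorname{sat}_0^1$ clips a scalar to $[0,1]$. For a real matrix $G$ and a nonzero subspace $\mathcal S\subseteq\mathbb R^N$, let
$$\nu(G,\mathcal S):=\max\{|\zeta^{\mathsf H}G\zeta| : \zeta\in\mathcal S+i\mathcal S,\ \|\zeta\|=1\}$$
be the numerical radius of the compression of $G$ to $\mathcal S$, and let $\nu(G):=\nu(G,\mathbb R^N)$. For symmetric $G$, it equals the norm of the compression.

## II. Problem formulation

### A. Network games

There are $N\ge2$ agents. Agent $n$ chooses $x_n\in\mathbb R$ and receives
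$$U_n=-\tfrac12q_nx_n^2+x_n\Big(w_n\sum_mP_{nm}x_m+d_n\Big)+x_nu_n. \tag{1}$$
Here $q_n>0$ is a cost coefficient, $w_n$ a coupling strength, and $d_n$ a standalone return. The matrix $P$ is the weighted adjacency matrix, with $P_{nn}=0$. The regulator sets the rate $u_n$ and pays agent $n$ the amount $x_nu_n$.

### B. Best response dynamics

In every round, each agent best responds to the current rate and to the previous actions of the others. With $Q=\operatorname{diag}(q_n)$ and $W=\operatorname{diag}(w_n)$, this gives
$$Qx(k+1)=WPx(k)+d+u(k). \tag{2}$$

Let the columns of $U$, $X$ and $X^+$ hold the recorded triples $(u(t),x(t),x(t+1))$. If the matrix stacking $U$, $X$ and $\mathbf 1^\top$ has full row rank, the record determines $Q$, $WP$ and $d$, and we call the game *identified*. Theorem 1 assumes only that $Q$ is known. The other protocols assume an identified game.

Replacing $(x,u,d)$ by $(Q^{1/2}x,Q^{-1/2}u,Q^{-1/2}d)$ preserves $u^\top x$ and $d^\top x$. We therefore work with
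$$x(k+1)=Gx(k)+d+u(k),\qquad G:=Q^{-1/2}WPQ^{-1/2}. \tag{3}$$
The coupling matrix $G$ has zero diagonal. It need not be Schur stable.

### C. Target action profile and expenditure

The expenditure in round $k$ is $u(k)^\top x(k+1)=c(x(k),x(k+1))$, where
$$c(x,x'):=x'^\top(x'-Gx-d). \tag{4}$$
Any sequence of profiles is produced by exactly one sequence of rates, so we may speak of paths of profiles. A path is *self-financing* if every expenditure is nonpositive, and *balanced* if every expenditure is zero.

Holding a target $x^*$ requires the rates and the expenditure
$$u^*:=(I-G)x^*-d,\qquad c^*:=u^{*\top}x^*. \tag{5}$$
Expenditures tend to $c^*$ along any path that converges to $x^*$. Thus $c^*\le0$ is necessary for self-financing, and $c^*=0$ is necessary for balance. A Nash equilibrium of the unregulated game has $u^*=0$, and hence $c^*=0$.

Write $e:=x-x^*$. A protocol, which may have memory, *stabilizes* $x^*$ if $\sup_k\|e(k)\|\to0$ as $e(0)\to0$ and $e(k)\to0$ for all small $e(0)$. It does so *globally* if $e(k)\to0$ for every $e(0)$. Rates are uncapped unless stated otherwise.

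**Problem 1.** Determine which targets can be approached, and which can be stabilized, along self-financing or balanced paths.

## III. Self-financing intervention protocols

Let $y(k):=Gx(k)+d$ be the profile that the agents would choose without intervention. In round $k$, let $U,X,X^+$ contain all transitions seen so far, including any historical ones. The regulator looks for a vector $\xi$ with
$$X\xi=x(k),\qquad \mathbf 1^\top\xi=1. \tag{6}$$
If there is none, the round is *idle* and $u(k)=0$. Otherwise (3) gives $y(k)=(X^+-U)\xi$, and the regulator applies
$$u(k)=\theta(k)x^*-y(k),\qquad \theta(k):=\operatorname{sat}_0^1\Big(\frac{x^{*\top}y(k)}{\|x^*\|^2}\Big). \tag{7}$$

**Theorem 1.** *Suppose $c^*\le0<d^\top x^*$. For every initial profile and every historical record, possibly empty, this protocol is self-financing and has at most $N+1$ idle rounds. The profile converges to $x^*$ geometrically, and it reaches $x^*$ in finitely many rounds if $c^*<0$.*

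*Proof.* An idle round costs nothing and raises the rank of the matrix stacking $X$ and $\mathbf 1^\top$. Hence there are at most $N+1$ such rounds.

In any other round, $x(k+1)=\theta x^*$. The expenditure is $\|x^*\|^2\theta(\theta-\tau)$, where $\tau$ is the argument of the saturation. It is zero for $\tau\le1$ and negative for $\tau>1$.

Define
$$a:=\frac{x^{*\top}Gx^*}{\|x^*\|^2},\qquad b:=\frac{d^\top x^*}{\|x^*\|^2},\qquad\text{so that}\quad a+b=1-\frac{c^*}{\|x^*\|^2}. \tag{8}$$
After the last idle round, $\theta(k+1)=\operatorname{sat}_0^1(a\theta(k)+b)$. Since $a+b\ge1$, we have $a\theta+b\ge\theta+b(1-\theta)$ on $[0,1]$. Therefore
$$1-\theta(k+1)\le\max\{0,1-b\}\,(1-\theta(k)), \tag{9}$$
and $b>0$ gives geometric convergence. If $c^*<0$, then $a\theta(k)+b$ eventually exceeds one. ∎

**Remark 1.** Under strategic substitutes with $x^*\ge0$, we have $a\le0$ and $b\ge1$. Two consecutive non-idle rounds then reach the target, however unstable the game is. Bounding the number of uninformed rounds by a rank is a standard device in online experiment design [14], [15].

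The rates in (7) can be large. To treat caps, and for later use, we record a consequence of Ando's theorem [13]. It states that a square matrix $A$ has numerical radius at most one if and only if
$$\begin{bmatrix}I+Z&A\\A^{\mathsf H}&I-Z\end{bmatrix}\succeq0$$
for some Hermitian $Z$.

**Lemma 1.** *Let $\lambda>0$ and $\nu:=\nu(G,\mathcal S)<\sqrt\lambda$. Put $\kappa:=(1+\nu/\sqrt\lambda)/2$ and $\gamma:=(1-\kappa)\min\{1,\lambda\}/2$. There is a symmetric operator $M$ on $\mathcal S$, with $0\prec M\preceq I$, such that for all $p,p'\in\mathcal S$,*
$$p'^\top(p'-Gp)\ge p'^\top Mp'-\lambda\,p^\top Mp+\gamma(\|p\|^2+\|p'\|^2). \tag{10}$$

*Proof.* Apply Ando's theorem to the compression of $G/(\kappa\sqrt\lambda)$. Taking real parts, we may assume that $Z$ is real symmetric. The diagonal blocks show that $\|Z\|\le1$. Evaluating the block form at $(p',-\sqrt\lambda p)$ yields
$$p'^\top Gp\le\tfrac\kappa2\big(p'^\top(I+Z)p'+\lambda p^\top(I-Z)p\big).$$
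With $M:=(I-\kappa Z)/2$, it follows that
$$p'^\top(p'-Gp)-p'^\top Mp'+\lambda p^\top Mp\ge\tfrac{1-\kappa}2(\|p'\|^2+\lambda\|p\|^2).\qquad∎$$

**Theorem 2.** *Suppose $c^*\le0$ and $\nu(G)<1$. Let $u(k)$ be the point of the segment $[0,u^*]$ closest to $-y(k)$. This protocol is self-financing, makes $x^*$ globally exponentially stable, and respects any rate caps that admit both $0$ and $u^*$.*

*Proof.* Write $x'=y+u$ and $e'=x'-x^*$. The projection satisfies $x'^\top(v-u)\ge0$ for all $v\in[0,u^*]$. Taking $v=0$ shows that the round has no deficit, and taking $v=u^*$ gives $x'^\top(u-u^*)\le0$.

Moreover, $u=\theta u^*$ with $\theta\le1$, so $x^{*\top}(u-u^*)=(\theta-1)c^*\ge0$. Since $u-u^*=e'-Ge$, subtraction gives $e'^\top(e'-Ge)\le0$. Lemma 1 with $\lambda=1$ then yields $e'^\top Me'\le(1-\gamma)e^\top Me$. ∎

**Remark 2.** For symmetric $G$, the condition $\nu(G)<1$ is Schur stability. Little more is possible under caps, since bounded rates cannot steer all initial profiles once $G$ has an eigenvalue outside the unit circle.

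## IV. Intervention with a balanced budget

We now require taxes and subsidies to cancel exactly in every round.

**Assumption 1.** The target satisfies $x^*\ne0$ and $c^*=0$.

Put $h:=x^*+u^*$ and $g:=G^\top x^*$. Since $h^\top x^*=\|x^*\|^2$, we have $h\ne0$. Expanding (4) gives
$$c(x^*+e,x^*+e')=h^\top e'-g^\top e+e'^\top(e'-Ge). \tag{11}$$
Thus $h$ is the marginal cost of raising the actions now, and $g$ is the marginal saving that this brings one round later.

**Remark 3.** The PI protocol $u=K_xx+K_zz$ of [6] has a nonsingular $K_z$. From $x=x^*$, a small offset of its integrator state $z$ produces $e'=sh$ with $s>0$. By (11), this costs $(s+s^2)\|h\|^2>0$. Hence no choice of gains avoids deficits on a neighborhood of the closed-loop equilibrium.

Define
$$\lambda:=\frac{g^\top h}{\|h\|^2},\qquad g_\perp:=g-\lambda h,\qquad \nu_\perp:=\nu(G,h^\perp). \tag{12}$$
We call the target *aligned* if $g_\perp=0$ and $\lambda\ne0$, that is, if $G^\top x^*=\lambda(x^*+u^*)\ne0$. Multiplying this equation by $x^{*\top}$ and using (8) shows that an aligned target has
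$$\lambda=1-\frac{d^\top x^*}{\|x^*\|^2}. \tag{13}$$

Split $e=\delta h/\|h\|^2+p$, where $\delta:=h^\top e$ and $p\perp h$. For an aligned target, a round is balanced exactly when
$$\delta'=\lambda\delta-e'^\top(e'-Ge). \tag{14}$$
To first order, transfers then have no effect on $\delta$.

For $\lambda>0$, one can read $\delta$ as an account with interest factor $\lambda$. The regulator may borrow from it to create a dispersion $p$ of the actions, let the network amplify that dispersion, and then tax it. Revenue is quadratic in $p$, which suggests comparing $\nu_\perp^2$ with $\lambda$.

### A. Local reachability

We say that $x^*$ is *locally reachable in $T$ rounds with exponent $\alpha>0$* if, for some $C$, every $x(0)$ near $x^*$ starts a balanced path with $x(T)=x^*$ and $\max_k\|e(k)\|\le C\|e(0)\|^\alpha$. Such a path can then stay at $x^*$ at no cost, so we take $T\ge2$.

**Theorem 3.** *Let Assumption 1 hold.*

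1. *A target that is not aligned is locally reachable in two rounds with exponent $1$.*
2. *An aligned target with $\lambda<0$ is locally reachable in three rounds with exponent $1/2$.*
3. *An aligned target with $\lambda>0$ is locally reachable in $T$ rounds with exponent $1/2$ if $\nu_\perp\cos(\pi/T)>\sqrt\lambda$. If $G$ is symmetric and $\nu_\perp\cos(\pi/T)<\sqrt\lambda$, it is not locally reachable in $T$ rounds.*

*No aligned target is locally reachable with an exponent above $1/2$.*

*Proof.* If the target is not aligned, there is a $v$ with $g^\top v=0$ and $h^\top v=1$. Take $e(1)=sv$ and $e(2)=0$. By (11), the second round is balanced, and the first is balanced if
$$s-g^\top e(0)+sv^\top(sv-Ge(0))=0.$$
The implicit function theorem gives a solution $s=O(\|e(0)\|)$. This proves the first claim.

Now let the target be aligned, and regard $\mathbf p=(p_1,\dots,p_{T-1})\in(h^\perp)^{T-1}$ as free. Impose (14) in the first $T-1$ rounds. At the origin, the Jacobian of these equations with respect to $(\delta_1,\dots,\delta_{T-1})$ is triangular with unit diagonal. Hence they have a locally unique solution, smooth in $(e(0),\mathbf p)$. Substituting it back into (14) shows that $\delta_k=O(\|e(0)\|+\|\mathbf p\|^2)$.

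With $e(T)=0$, the last round is balanced exactly when $\delta_{T-1}=0$. Define
$$F(\mathbf p):=\sum_{k=1}^{T-1}\lambda^{-k}\|p_k\|^2-\sum_{k=2}^{T-1}\lambda^{-k}p_k^\top Gp_{k-1}.$$
Summing (14) with weights $\lambda^{-k}$ gives
$$\lambda^{1-T}\delta_{T-1}=\delta_0-F(\mathbf p)+O\big((\|e(0)\|+\|\mathbf p\|^2)(\|e(0)\|+\|\mathbf p\|)\big). \tag{15}$$

Suppose that $F$ takes both signs. Choose $\mathbf p^\pm$ with $F(\mathbf p^\pm)=\pm1$, and put $t:=(2\|h\|\|e(0)\|)^{1/2}$, so that $|\delta_0|\le t^2/2$. At $\mathbf p=t\mathbf p^\pm$, the right side of (15) equals $\delta_0\mp t^2+O(t^3)$. For small $t>0$, these two values have opposite signs. Therefore $\delta_{T-1}$ vanishes somewhere on the segment between $t\mathbf p^+$ and $t\mathbf p^-$. This gives local reachability with exponent $1/2$.

If $\lambda<0$ and $T=3$, then $F(p,0)<0<F(0,p)$ for any $p\ne0$. This proves the second claim.

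If $\lambda>0$, then $F$ is positive whenever exactly one $p_k$ is nonzero. To find a negative value, pick a complex unit vector $\zeta$ with $h^\top\zeta=0$ and $\zeta^{\mathsf H}G\zeta=\nu_\perp\exp(i\varphi)$. Set
$$p_k=\lambda^{k/2}s_k\exp(ik\varphi)\,\zeta,\qquad s_k:=\sin(\pi k/T).$$
The sine weights are the classical extremal vector for the truncated shift; see [16]. They satisfy $\sum s_ks_{k-1}=\cos(\pi/T)\sum s_k^2$. Hence
$$F(\operatorname{Re}\mathbf p)+F(\operatorname{Im}\mathbf p)=\Big(1-\frac{\nu_\perp}{\sqrt\lambda}\cos\frac\pi T\Big)\sum_ks_k^2.$$
If $\nu_\perp\cos(\pi/T)>\sqrt\lambda$, one of the two terms on the left is negative, as required.

For the converse, let $G$ be symmetric, and for a real $\mathbf p$ put $r_k:=\lambda^{-k/2}\|p_k\|$. We have $|p_k^\top Gp_{k-1}|\le\nu_\perp\|p_k\|\|p_{k-1}\|$. Also $\sum r_kr_{k-1}\le\cos(\pi/T)\sum r_k^2$, because the path on $T-1$ vertices has largest eigenvalue $2\cos(\pi/T)$. Thus $F$ is positive definite if $\nu_\perp\cos(\pi/T)<\sqrt\lambda$. For $e(0)=-sh$, the right side of (15) is then negative for all small $s>0$ and all small $\mathbf p$. This proves the third claim.

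Finally, take any aligned target and $e(0)=-sh$ with $s>0$. If $\delta_{T-1}=0$, then (15) gives $s=O(\|\mathbf p\|^2+s^2)$. This excludes exponents above $1/2$. ∎

### B. An obstruction

Below the threshold $\sqrt\lambda$, a longer horizon does not help. We work under the following assumption, whose first case also admits targets that are not aligned.

**Assumption 2.** We have $\lambda>0$, and one of the following holds:

- (a) $\nu_\perp<\sqrt\lambda$;
- (b) $G$ is symmetric, the target is aligned, and $\nu_\perp=\sqrt\lambda\ne1$.

**Lemma 2.** *Under Assumptions 1 and 2, there are constants $\eta_0,L,L'>0$ and a function $\psi$, with $0\le\psi(p)\le\|p\|^2$ for $\|p\|\le\eta_0$, such that the following holds. If $V:=\delta+\psi(p)$, $V':=\delta'+\psi(p')$ and $\varepsilon:=\max\{\|e\|,\|e'\|\}\le\eta_0$, then*
$$c(x^*+e,x^*+e')\ge V'-\lambda V-L\varepsilon(|V|+|V'|)-L'\|g_\perp\|^2. \tag{16}$$

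*Proof.* Put $L_0:=\|G\|/\|h\|$. Splitting $e$ and $e'$ in (11) gives
$$c\ge\delta'-\lambda\delta-g_\perp^\top p+p'^\top(p'-Gp)-L_0\varepsilon(|\delta|+|\delta'|).$$
For any $\psi$ as in the statement, $|\delta|\le|V|+\|p\|^2$. Hence
$$c\ge V'-\lambda V-L_0\varepsilon(|V|+|V'|)+R,$$
where
$$R:=p'^\top(p'-Gp)-\psi(p')+\lambda\psi(p)-g_\perp^\top p-L_0\varepsilon(\|p\|^2+\|p'\|^2).$$

In case (a), take $M$ and $\gamma$ from Lemma 1 with $\mathcal S=h^\perp$. Let $\psi(p):=p^\top Mp$ and $\eta_0:=\gamma/(2L_0)$. Then
$$R\ge\tfrac\gamma2\|p\|^2-\|g_\perp\|\|p\|\ge-\frac{\|g_\perp\|^2}{2\gamma}.$$
Thus (16) holds with $L=L_0$ and $L'=1/(2\gamma)$.

In case (b), put $r:=\|p\|$, $r':=\|p'\|$ and $\Delta:=r'-\sqrt\lambda\,r$. Let $\psi(p):=r^2/2+\sigma r^3$, where $\sigma$ is chosen below. We require $\eta_0\le1$ and $|\sigma|\eta_0\le1/2$. Since $p'^\top Gp\le\sqrt\lambda\,rr'$,
$$R\ge\tfrac12\Delta^2-\sigma(r'^3-\lambda r^3)-L_0\varepsilon(r^2+r'^2).$$
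We have $\|e\|\le(|V|+r)/\|h\|+r$, and likewise for $e'$. Together with $r^2+r'^2\le2\varepsilon$, this gives a constant $C_1$, independent of $\sigma$, such that
$$L_0\varepsilon(r^2+r'^2)\le C_1\varepsilon(|V|+|V'|)+C_1(r^3+|\Delta|^3).$$
Since $\lambda\ne1$, we can choose $\sigma$ with $\sigma(\lambda-\lambda^{3/2})=C_1+1$. Expanding $r'^3=(\sqrt\lambda r+\Delta)^3$ then gives, for some $C_2$,
$$R+C_1\varepsilon(|V|+|V'|)\ge\tfrac12\Delta^2+r^3-C_2(|\Delta|r^2+|\Delta|^3).$$
The right side is nonnegative for small $\eta_0$, because $C_2|\Delta|r^2\le\Delta^2/4+C_2^2r^4$. Thus (16) holds with $L=L_0+C_1$ and any $L'>0$. ∎

**Theorem 4.** *Under Assumptions 1 and 2, there are $\eta,C>0$ such that the following holds for $x(0)=x^*-sh$ with $s>C\|g_\perp\|^2$.*

1. *If $\lambda>1$, no self-financing trajectory stays in the ball $\|e\|\le\eta$. This remains true if surpluses may be saved, that is, if only the cumulative expenditures must be nonpositive.*
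2. *If $\lambda\le1$ and the target is aligned, every self-financing trajectory that stays in this ball and converges to $x^*$ has $\liminf_k\|e(k)\|^{1/k}\ge\lambda$.*

*Proof.* Choose $\eta\le\eta_0$ with $L\eta<\min\{1,\lambda\}$, and consider a trajectory that stays in the ball. Initially $V(0)=-s\|h\|^2<0$.

If $\lambda>1$, shrink $\eta$ so that $\hat\lambda:=(\lambda-L\eta)/(1+L\eta)>1$. Let $m(k)\ge0$ be the accumulated surplus, with $m(0)=0$. Put
$$\Psi:=V-L\eta|V|+m,\qquad \beta:=L'\|g_\perp\|^2.$$
If $\Psi(k)<0$, then $V(k)<0$, and (16) gives
$$\Psi(k+1)\le(\lambda-L\eta)V(k)+m(k)+\beta\le\hat\lambda\Psi(k)+\beta.$$
With $C:=L'/((\hat\lambda-1)\|h\|^2)$, we have $\Psi(0)<-\beta/(\hat\lambda-1)$. By induction, $\Psi(k)$ stays negative and tends to $-\infty$. This is impossible, since $V$ is bounded on the ball and $m\ge0$.

For the second claim, $g_\perp=0$. By (16), $V(k)<0$ implies $V(k+1)<0$ and
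$$|V(k+1)|\ge\frac{\lambda-L\varepsilon_k}{1+L\varepsilon_k}\,|V(k)|,$$
where $\varepsilon_k:=\max\{\|e(k)\|,\|e(k+1)\|\}\to0$. The claim follows from $\|h\|\|e(k)\|\ge-\delta(k)\ge|V(k)|$. ∎

**Remark 4.** In case (a) with $\lambda>1$, the constants $\eta$ and $C$ can be chosen as continuous functions of $\lambda$, $\nu_\perp$, $\|G\|$ and $\|h\|$. A small heterogeneity may destroy alignment, and Theorem 3 then restores local reachability. However, the shortfall $s$ that can be recovered without leaving the ball is only $O(\|g_\perp\|^2)$. The obstruction therefore also affects nearly aligned targets.

### C. Global stabilization

**Theorem 5.** *Let Assumption 1 hold and let $d^\top x^*\ne0$.*

1. *If $x^*$ is locally reachable, a balanced protocol stabilizes it and reaches it from all initial profiles within a fixed number of rounds.*
2. *If $d^\top x^*>0$, a balanced, globally stabilizing protocol always exists.*
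3. *If $d^\top x^*<0$, such a protocol exists unless the target is aligned and $\nu_\perp\le\sqrt\lambda$. In that case no self-financing protocol stabilizes $x^*$, provided that $\nu_\perp<\sqrt\lambda$ or $G$ is symmetric.*

*Proof.* We prove the first claim in three steps.

*Step 1: If $c(\bar x,\bar x)<0$ and $d^\top\bar x\ne0$, a finite self-financing path leads from $0$ to $\bar x$.*

Define $a$ and $b$ as in (8) for the target $\bar x$. Then $a+b>1$ and
$$c(t\bar x,t'\bar x)=\|\bar x\|^2\,t'(t'-at-b). \tag{17}$$
If $b>0$, Theorem 1 applies. If $b<0$, then $a>1$, and the balanced moves $t'=at+b$ lead from $0$ to arbitrarily large multiples of $-\bar x$.

We reverse this direction through vectors $v_0=-\bar x,v_1,\dots,v_\ell=\bar x$ with $v_{j+1}^\top Gv_j>0$. To find them, put $f:=G\bar x$ and $\bar g:=G^\top\bar x$, so that $\bar x^\top f=\bar x^\top\bar g>0$.

- If $f\ne\bar g$, the two vectors are linearly independent. Take $\ell=2$ and any $v_1$ with $v_1^\top f<0<v_1^\top\bar g$.
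- If $f=\bar g$, there are $p,p'\perp f$ with $p'^\top Gp>0$. Otherwise the decomposition $\mathbb R^N=\operatorname{span}(\bar x)\oplus f^\perp$ would give $G=ff^\top/(\bar x^\top f)$, which contradicts the zero diagonal of $G$. Take $\ell=3$, $v_1=p-\epsilon\bar x$ and $v_2=p'+\epsilon\bar x$, with $\epsilon>0$ small.

The move from $tv_j$ to $t'v_{j+1}$ is balanced for
$$t'=\frac{t\,v_{j+1}^\top Gv_j+d^\top v_{j+1}}{\|v_{j+1}\|^2},$$
and $t'\to\infty$ as $t\to\infty$. We can therefore reach $t\bar x$ for some $t\ge1$. By (17), the final move to $\bar x$ has negative cost.

*Step 2: A finite self-financing path leads from $0$ to $x^*$.*

The quadratic function $x\mapsto c(x,x)$ is zero at $x^*$ and negative at small positive multiples of $d$. A local minimizer of a quadratic function is global, so $x^*$ is not a local minimizer. Hence points $\bar x$ as in Step 1 exist arbitrarily close to $x^*$. Local reachability completes the path. Let $T$ be its length.

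*Step 3: A balanced path leads from $0$ to $x^*$ in $T+1$ rounds.*

The set $\Sigma(x):=\{x':c(x,x')=0\}$ is the sphere with diameter $[0,Gx+d]$. It contains $0$, and it is connected because $N\ge2$. Its convex hull is $\{x':c(x,x')\le0\}$.

Let $\mathcal B_k$ be the set of endpoints of balanced $k$-round paths from $0$. Then $\mathcal B_{k+1}=\bigcup_{x\in\mathcal B_k}\Sigma(x)$, so every $\mathcal B_k$ is connected.

Every self-financing path from $0$ satisfies $x(k)\in\operatorname{conv}\mathcal B_k$. Indeed, suppose that this holds at $k$. The affine function $c(\cdot,x(k+1))$ is nonpositive at $x(k)$, and hence at some $x\in\mathcal B_k$. Thus $x(k+1)\in\operatorname{conv}\Sigma(x)\subseteq\operatorname{conv}\mathcal B_{k+1}$.

In particular, $x^*\in\operatorname{conv}\mathcal B_T$. The affine function $c(\cdot,x^*)$ vanishes at $x^*$, so it takes both a nonnegative and a nonpositive value on $\mathcal B_T$. By connectedness it has a zero there, which means that $x^*\in\mathcal B_{T+1}$.

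The protocol now uses the local path when $x(0)$ is near $x^*$. Otherwise it moves to $0$, which is balanced since $c(x,0)=0$, and then follows the path of Step 3. This proves the first claim.

By Theorem 3, it remains to consider aligned targets with $\lambda>0$ and $\nu_\perp\le\sqrt\lambda$. If $d^\top x^*>0$, then $\lambda<1$ by (13). Protocol (7) with the saturation removed is balanced and gives
$$e(k+1)=\frac{x^*g^\top}{\|x^*\|^2}\,e(k).$$
The only nonzero eigenvalue of this map is $\lambda$. This proves the second claim, and it shows that the rate in Theorem 4 is attained. If $d^\top x^*<0$, then $\lambda>1$, and Theorem 4 with $g_\perp=0$ gives the third claim. ∎

**Remark 5.** Since $u-u^*=e'-Ge$, every stabilizing protocol keeps the rates near $u^*$ when it starts near $x^*$. If $u^*$ lies strictly inside the caps, as assumed in [6], these protocols therefore meet both kinds of budget on a neighborhood of the target. Far from the target, they may use large rates and pass through negative actions.

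## V. Case study

Consider identical agents on an undirected $D$-regular graph with adjacency matrix $P$. Let $Q=I$, $G=wP$ and $d=d_0\mathbf 1$, where $d_0\ne0$ and $w\notin\{0,1/D\}$. The target is the symmetric Nash equilibrium $x^*=d_0\mathbf 1/(1-wD)$.

Let $\mu$ be the largest modulus of an eigenvalue of $P$ on $\mathbf 1^\perp$. The target is aligned, with $\lambda=wD$ and $\nu_\perp=|w|\mu$. Theorems 3–5 cover all cases.

| Coupling | What a balanced budget achieves |
|---|---|
| $w<0$ | Global stabilization in finite time |
| $0<w<1/D$ | Global stabilization, with worst-case rate no better than the unregulated rate $wD$ |
| $1/D<w\le D/\mu^2$ | No stabilization, even with saved surpluses |
| $w>D/\mu^2$ | Global stabilization in finite time |

Thus moderate complementarities can defeat the regulator while stronger ones do not. The interval of failure is empty for bipartite graphs, where $\mu=D$. It is $(1/3,3/4]$ for the Petersen graph and $(1/3,3]$ for the complete graph on four agents.

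On the Petersen graph with $w=0.9$, the ratio $\sqrt\lambda/\nu_\perp\approx0.913$ lies between $\cos(\pi/7)$ and $\cos(\pi/8)$. The shortest local horizon is therefore exactly eight rounds.

For an example with substitutes, take four Cournot firms on the complete graph, with $w=-1/2$ and $d_0=5/2$. The equilibrium $x^*=\mathbf 1$ is unstable, as observed by Theocharis [17]. From $x(0)=0.94\cdot\mathbf 1$, apply
$$u(0)=(0.21,\,0.21,\,-0.39,\,-0.39),\qquad u(1)=(-0.15,\,-0.15,\,0.15,\,0.15).$$
The firms respond with $x(1)=(1.3,1.3,0.7,0.7)$ and $x(2)=x^*$. The first round is balanced because $0.21\cdot1.3=0.39\cdot0.7$, and the second because the rates sum to zero. To correct a common error of $0.06$, the regulator creates deviations of $0.3$ among identical firms. This is the square-root law of Theorem 3.

## VI. Conclusion

We have studied dynamic interventions that must be paid for out of current taxes. When $d^\top x^*>0$ and rates are uncapped, the budget condition at steady state is the only condition needed. For break-even targets with $d^\top x^*<0$, the only possible obstruction is alignment together with $\nu_\perp\le\sqrt\lambda$. The case $\nu_\perp=\sqrt\lambda$ remains open for nonsymmetric couplings, and the global classification does not cover $d^\top x^*=0$. Noisy responses and exact balance under nonnegativity constraints on the actions are further directions.
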